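# Exact Rate-Exponent Regions of Echo-Adaptive Integrated Sensing and Communications With Receiver-Terminated Variable-Length Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that sends a message while probing a fixed state. It may adapt to its echoes, but only the communication receiver can end the transmission. For the Gaussian model with a binary state, independent noises, output feedback, and a power constraint that holds on every time interval up to sublinear slack, we determine the region of rate, detection exponent, and decoding exponent. Its rate versus detection-exponent section is attained with stop feedback alone. This section strictly contains the fixed-length region, and it is a rectangle if and only if $\mathrm{SNR}_2\le 2\,\mathrm{SNR}_1-\log(1+\mathrm{SNR}_1)$, where $\mathrm{SNR}_1$ refers to the link and $\mathrm{SNR}_2$ to the echo. For finite channels with positive transition probabilities, finitely many distinguishable states, and output feedback, we characterize the optimal detection exponent at every positive rate below capacity by a recursion with an explicit error bound. For two states and detection at the receiver, this gives a single-letter formula.

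## I. Introduction

Integrated Sensing and Communications (ISAC) systems use one waveform for two tasks, and a basic question is what each task costs the other. For a memoryless state, the answer is a capacity-distortion function [1]. For a fixed state, it is a region of rates and detection error exponents [2]–[4]. With fixed-length codes and Gaussian noise, this region is a rectangle, since capacity and the exponent $\mathrm{SNR}_2/8$ are attained together [2].

Papoutsidakis and Alexandropoulos [5] asked what happens with Variable-Length Feedback (VLF) codes [6], where the receiver decides when to stop. They derived three inner bounds for non-adaptive codewords, all inside that rectangle, and no converse. Chang, Wang, and Bloch [7] instead let the transmitter stop; see also [8]. It can then run a sequential test, whose exponent in the Gaussian model is $\mathrm{SNR}_2/2$.

The difficulty of the VLF setting is that the terminal that sees the echoes does not control the stopping time. A request for more time must cross the noisy link that carries the data. Moreover, the request can begin only after the echoes have become ambiguous, which may happen late.

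In this paper, we solve this problem for encoders that may use their echoes.

- Theorem 1 gives the exact region of rate, detection exponent, and decoding exponent for the binary-state Gaussian model, under the interval power constraint (2).
- Corollary 1 gives the exact condition for a trade-off between rate and detection in that model. At the equal SNRs evaluated in [5], four times the fixed-length exponent is attained at capacity.
- Theorem 2 treats finite channels with positive transition probabilities and output feedback, at positive rates below capacity. It allows any finite number of distinguishable states, a state-dependent link, and correlated outputs. Corollary 2 gives a single-letter formula for two states with detection at the receiver. The fixed-length problem with detection at the receiver is only partially characterized in [4].

Our schemes use the retransmission structure of Yamamoto and Itoh [9] and an alarm signal of the kind introduced by Kudryashov [10] and developed for unequal error protection in [11], [12]. The Gaussian alarm and its exponent (5) are due to Nazer, Shkel, and Draper [13]. The closest work in method is [12], where alarms protect finitely many layers of a message known in advance. Here the alarm is triggered by observations that arrive during transmission and depend on the inputs. Our bound on the decoding exponent follows the two-phase reasoning of [14], [15], and the converse of Theorem 2 uses the extremal shift method for differential games [16].

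*Notation:* Logarithms are natural, and $\mathrm{KL}(\cdot\|\cdot)$ is relative entropy. Probability and expectation under state $s$ are $\mathbb P_s$ and $\mathbb E_s$. We write w.h.p. for "with probability tending to one."

## II. System Model and Analysis Objective

The message $W$ is uniform on $\{1,\dots,M\}$ with $M\ge2$, and the state $S$ is fixed. In the Gaussian model, $S\in\{0,1\}$, and the receiver and the transmitter observe, respectively,
$$\tilde Y_i=X_i+\tilde Z_i,\qquad Y_i=SX_i+Z_i. \tag{1}$$
All noise variables are independent, with $\tilde Z_i\sim\mathcal N(0,1)$ and $Z_i\sim\mathcal N(0,\sigma^2)$. An $(\ell,M)$ VLF code consists of:

1. Encoders $X_i=f_i(W,Y^{i-1},\tilde Y^{i-1})$, defined for all $i\ge1$.
2. A stopping time $\tau$ of the receiver's filtration $\sigma(\tilde Y^n)$, with $\mathbb E_s[\tau]\le\ell$ for every $s$.
3. A decoder $\hat W$, which is a function of $\tilde Y^\tau$.
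4. A monostatic detector $\hat S$, which is a function of $(W,Y^\tau,\tilde Y^\tau)$.

The code uses only *stop feedback* if the encoders ignore $\tilde Y$ and $\hat S$ is a function of $(W,\tau,Y^\tau)$. The error probabilities are
$$\omega_\ell=\max_s\mathbb P_s[\hat W\ne W],\qquad \epsilon_\ell=\max_s\mathbb P_s[\hat S\ne s].$$

In the Gaussian model, we require, for some $B_\ell=o(\ell)$ and all arguments of the encoders,
$$\sum_{i\in I}X_i^2\le |I|P+B_\ell\quad\text{for every time interval }I. \tag{2}$$
For example, (2) holds when power is limited to $P$ in each of a sequence of slots of length $o(\ell)$. We put
$$\mathrm{SNR}_1=P,\qquad \mathrm{SNR}_2=P/\sigma^2,\qquad C=\tfrac12\log(1+P),\qquad D=\tfrac12\mathrm{SNR}_2 .$$

The channel (1) is that of [5], but the code definition differs in four ways:

- Our encoders may adapt.
- We take the worst case over states.
- Constraint (2) replaces a limit of average powers, which does not restrict any finite prefix.
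- The formal definition in [5] adapts $\tau$ to the echoes, whereas its system diagram shows feedback from the decoder. We follow the diagram and [6].

**Definition 1.** A triple $(R,E,G)$ is achievable if there are $(\ell,M)$ VLF codes with $\omega_\ell\to0$ and
$$\liminf_{\ell\to\infty}\frac{\log M}{\ell}\ge R,\quad \liminf_{\ell\to\infty}\frac1\ell\log\frac1{\epsilon_\ell}\ge E,\quad \liminf_{\ell\to\infty}\frac1\ell\log\frac1{\omega_\ell}\ge G .$$
The region $\mathcal R$ is the closure of the set of nonnegative achievable triples. Its section $G=0$ is the rate-exponent region.

## III. Error Detection Probability

Two functions govern the Gaussian problem. Suppose that the echoes look typical of one state until a fraction $v$ of the time remains. The detection exponent available in that situation is
$$F(v)=\begin{cases}D(1-v),&0\le v\le 1/2,\\ D/(4v),&1/2\le v\le1.\end{cases} \tag{3}$$
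This function is convex, decreasing, and $D$-Lipschitz. With $\theta=\min\{1,1/(2v)\}$, direct calculation gives
$$F(v)=D\max_{0\le\lambda\le1}\big[\lambda(1-v)+\lambda(1-\lambda)v\big]=D\max\{\theta^2v,\ 1-v+(1-\theta)^2v\}. \tag{4}$$

The second function is the exponent of missing an alarm when data of rate $r$ are expected [13]:
$$j(r)=P-r+\sqrt{P(1+P-e^{2r})},\qquad 0\le r\le C. \tag{5}$$
It is concave, has slope at most $-1$, and decreases from $2P$ to $P-C>0$.

We divide time into $K$ blocks of length $m$ and put $n=Km$. For a *schedule* of rates $r_1,\dots,r_K\in[0,C]$, define
$$v_k=1-\frac kK,\qquad J_k=\frac1K\sum_{i>k}j(r_i),\qquad 0\le k\le K.$$
The next two lemmas bound the detection error from above and below in terms of a schedule.

**Lemma 1.** Suppose that $\sum_k r_k>1$ and that $r_k=0$ for $k>k_0$, where $k_0\le K$. Then
$$R=\frac1K\Big(\sum_kr_k-1\Big),\qquad E=\min_k\,[F(v_k)+J_k]-\frac{2D}K,\qquad G=2Pv_{k_0}$$
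is achievable. The triple $(R,E,0)$ is achievable with stop feedback.

*Proof.* **Codebooks.** Let $P_k=e^{2r_k}-1$ and $\mu_k=\sqrt{P-P_k}$. Random coding from $\mathcal N(\mu_k,P_k)$, followed by expurgation, gives a code for block $k$ with $\lceil e^{m(r_k-1/K)}\rceil$ codewords and vanishing maximal error probability. We can also require that, for every codeword and every $i\le m$, the sum of the first $i$ symbols and the sum of their squares are within $n^{2/3}$ of $i\mu_k$ and $iP$. The message is split among these codes.

**A round.** A round consists of the $K$ blocks and $\lceil n^{3/4}\rceil$ idle symbols. The transmitter sends the codewords until it raises an alarm, after which it sends $-\sqrt P$ in all remaining blocks. It raises the alarm in either of two cases:

- After block $k$, the log-likelihood ratio of the echoes of this round has absolute value below $nD(k-1)/K$.
- After block $k_0$, the receiver's decoded message is wrong. This rule is omitted under stop feedback.

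The receiver accepts the round if, in every block $k$, the empirical means of $\tilde Y$ and $\tilde Y^2$ are within $n^{-1/4}$ of $\mu_k$ and $1+P$. It then stops, and the detector applies maximum likelihood to this round. Otherwise, both terminals start again.

For large $n$, a complete round has average power at most $P$. Hence (2) holds with $B_\ell=4Kn^{2/3}$.

When codewords are sent, the log-likelihood ratio after block $k$ has absolute value $nDk/K+o(n)$ w.h.p. A round is therefore alarm-free, accepted, and correctly decoded w.h.p., uniformly in the message and state. Thus $\mathbb E_s[\tau]=n(1+o(1))$ and $\omega_\ell\to0$. Since rounds are independent and identically distributed given $(W,S)$, it suffices to bound the probability that one round is accepted with an error.

**Missed alarms.** The log-likelihood ratio of $\mathcal N(\mu_k,1+P_k)^{\otimes m}$ to $\mathcal N(-\sqrt P,1)^{\otimes m}$ is affine in the two tested means. On the acceptance set, it equals
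$$m\,\mathrm{KL}\big(\mathcal N(\mu_k,1+P_k)\,\|\,\mathcal N(-\sqrt P,1)\big)+o(n)=m\,j(r_k)+o(n).$$
An alarm block therefore passes its test with probability at most $e^{-mj(r_k)+o(n)}$. Under the second alarm rule, a wrong message is accepted only if all blocks after $k_0$ are alarm blocks and pass. Since $j(0)=2P$, this gives $G$.

**Detection.** Fix the message, and let $p_s$ be the density of all observations in a round. The sum of the two probabilities of acceptance with a detection error is the integral of $\min(p_0,p_1)$ over accepted rounds.

Split this integral according to the last block $k\ge1$ sent without the alarm. No alarm was raised after block $k-1$, so the first $k-1$ blocks favor some state $s$ by a factor of at least $e^{nD(k-2)/K}$. This is also trivially true for $k=1$. Write $p_s=p_s'p_s''$, where $p_s'$ is the density of those blocks. For $\lambda\in[0,1]$,
$$\min(p_0,p_1)\le e^{-\lambda nD(k-2)/K}\,p_s'\,(p_s'')^{1-\lambda}(p_{1-s}'')^{\lambda}.$$

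Integrate backwards. Each block $i>k$ contributes $e^{-\lambda(1-\lambda)mD}$ from its echoes and at most $e^{-mj(r_i)+o(n)}$ from its acceptance test. The earlier blocks contribute at most one, by Hölder's inequality. Optimizing $\lambda$ with (4) gives
$$\exp\{-n[F(v_k)+J_k-2D/K]+o(n)\}.$$
Summing over $k$ and $s$ completes the proof. ∎

**Lemma 2.** Let $(1+\delta)(R,E,G)$ be a nonnegative achievable triple, where $\delta>0$. Then $G\le2P$, and for every $K$ there is a schedule such that
$$E\le F(v_k)+J_k\quad\text{for all }0\le k\le K, \tag{6}$$
$$R\le\frac1K\sum_{i\le k}r_i\quad\text{whenever }k=K\text{ or }2Pv_k<G. \tag{7}$$

*Proof.* **Extracting a schedule.** Take $m=\lceil(1+\delta)\ell/K\rceil$. By Markov's inequality, the event $\mathcal B=\{\tau\le n,\hat W=W\}$ has $\mathbb P_0[\mathcal B]\ge c$ for a constant $c>0$ and all large $\ell$. Let $\mathbb P^*=\mathbb P_0[\,\cdot\mid\mathcal B]$, and mark quantities computed under it with a star.

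Put $\Theta=(W,Z^n)$. In state $0$, the input $X_i$ is a function of $(\Theta,\tilde Y^{i-1})$. For any interval $I\subseteq[1,n]$, the martingale sums $\sum_IX_i\tilde Z_i$ and $\sum_I(\tilde Z_i^2-1)$ have second moments $O(n)$ under $\mathbb P_0$, and hence under $\mathbb P^*$. It follows that
$$\sum_{i\in I}\mathbb E^*\tilde Y_i^2\le|I|(1+P)+o(n), \tag{8}$$
$$h^*(\tilde Y_I\mid\Theta,\text{earlier }\tilde Y)\ge\tfrac{|I|}2\log(2\pi e)-o(n). \tag{9}$$
For (9), note that the corresponding conditional divergence of $\mathbb P^*$ from $\mathbb P_0$ equals $\frac{|I|}2\log2\pi+\frac12\sum_I\mathbb E^*\tilde Z_i^2$ minus this entropy. That divergence is at most $\log(1/c)$.

Define
$$r_k=\tfrac1m h^*\big(\tilde Y_{(k-1)m+1}^{km}\mid\tilde Y^{(k-1)m}\big)-\tfrac12\log(2\pi e).$$
By (8) and (9), these numbers converge along a subsequence to limits in $[0,C]$. We work on that subsequence and take the limits as the schedule.

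**Proof of (7).** Put $t=km$. Suppose that $W$ can be recovered from $\tilde Y^t$ w.h.p. under $\mathbb P^*$. Since $H^*(W)\ge\log(cM)$, Fano's inequality and (9) give
$$(1-o(1))\log M\le I^*(\Theta;\tilde Y^t)+O(1)\le m\sum_{i\le k}r_i+o(n),$$
which is (7). Recovery is possible for $k=K$ by the definition of $\mathcal B$.

Now let $2Pv_k<G$. Draw $(\Theta,\tilde Y^n)$ from $\mathbb P_0$, and draw a conditionally independent copy $\Theta'$ of $\Theta$ given $\tilde Y^t$, with message $W'$. Call this law $\mathbb Q$. Let $\mathbb Q'$ have the same marginal on $(\Theta,\Theta',\tilde Y^t)$, but let its later outputs be driven by the inputs $X_i'$ computed from $(\Theta',\tilde Y^{i-1})$. Both input sequences satisfy (2), so w.h.p. under $\mathbb Q$,
$$\log\frac{d\mathbb Q}{d\mathbb Q'}=\sum_{i>t}\Big[(X_i-X_i')\tilde Z_i+\tfrac12(X_i-X_i')^2\Big]\le2Pv_kn+o(n).$$

Under $\mathbb Q'$, the event $\mathcal B\cap\{W'\ne W\}$ is a decoding error. Its probability under $\mathbb Q$ is therefore at most $o(1)+\omega_\ell e^{2Pv_kn+o(n)}$, which vanishes. Thus $W'$, a randomized function of $\tilde Y^t$, recovers $W$ w.h.p. given $\mathcal B$. This proves (7). Recovery is impossible for $k=0$ because $M\ge2$, so $G\le2P$.

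**Proof of (6).** We construct a law $\mathbb A$ under which the echoes become ambiguous after time $t=km$, while the receiver sees nothing unusual. Draw $(W,Y^t,\tilde Y^t)$ from $\mathbb P^*$. For $i>t$, let the encoder produce $X_i$, and given the entire past draw independently
$$\tilde Y_i\sim p^*(\cdot\mid\tilde Y^{i-1}),\qquad Y_i\sim\mathcal N(\theta X_i,\sigma^2).$$
Here $p^*$ is the conditional density under $\mathbb P^*$, and $\theta$ is chosen as in (4) for $v=v_k$. Under $\mathbb A$, the sequence $\tilde Y^n$ has its $\mathbb P^*$ law. In particular, $\tau\le n$ almost surely.

Let $\theta_i=\theta\mathbf 1\{i>t\}$, and let $\phi$ be the standard normal density. On $(W,Y^n,\tilde Y^n)$, we have $d\mathbb A/d\mathbb P_s\le c^{-1}e^{L+N_s}$, where
$$L=\sum_{i>t}\log\frac{p^*(\tilde Y_i\mid\tilde Y^{i-1})}{\phi(\tilde Y_i-X_i)},$$
$$N_s=\sum_{i\le n}\left[\frac{(\theta_i-s)^2X_i^2}{2\sigma^2}+\frac{(\theta_i-s)X_i(Y_i-\theta_iX_i)}{\sigma^2}\right].$$
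The second terms of $N_s$ sum to $O(\sqrt n)$ in probability. Indeed, they are martingale differences under $\mathbb A$ after time $t$, and under $\mathbb P_0$ up to time $t$, where $\mathbb A\le\mathbb P_0/c$. By (2) and (4),
$$\max_sN_s\le nF(v_k)+o(n)\quad\text{w.h.p. under }\mathbb A. \tag{10}$$

To bound $L$, let $\bar Y_i=\mathbb E^*[\tilde Y_i\mid\tilde Y^{i-1}]$, and consider a block $I$ after time $t$ with schedule entry $r$. By the Gaussian maximum entropy bound and Jensen's inequality, the average of $\mathbb E^*\mathrm{Var}^*(\tilde Y_i\mid\tilde Y^{i-1})$ over $I$ is at least $e^{2r}-o(1)$. Hence (8) gives
$$\sum_I\mathbb E^*\bar Y_i^2\le m(1+P-e^{2r})+o(n).$$
Under $\mathbb A$, we have $\mathbb E[\tilde Y_iX_i]=\mathbb E[\bar Y_iX_i]$. The contribution of this block to $\mathbb E_{\mathbb A}L$ is therefore
$$-mr-\frac m2+\sum_I\mathbb E_{\mathbb A}\Big[\tfrac12\tilde Y_i^2+\tfrac12X_i^2-\bar Y_iX_i\Big]+o(n)\le m\,j(r)+o(n),$$
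by (2), (8), and the Cauchy–Schwarz inequality. Thus $\mathbb E_{\mathbb A}L\le nJ_k+o(n)$.

Since $\mathbb E_{\mathbb A}e^{-L}\le1$, the negative part of $L$ has mean at most one. For any $\eta>0$, Markov's inequality now shows that the event $\mathcal H$ on which (10) and $L\le n(J_k+\eta)$ both hold has $\mathbb A$-probability bounded away from zero. The decision $\hat S$ is made by time $n$ and is wrong for one of the two states. Changing measure gives
$$2\epsilon_\ell\ge c\,\mathbb A[\mathcal H]\,e^{-n[F(v_k)+J_k+\eta]-o(n)}.$$
Letting $\eta\to0$ proves (6). ∎

## IV. The Rate-Exponent Region

### A. Corner Points

A constant schedule with alarm exponent $J$ yields, as $K\to\infty$, the detection exponent
$$\Gamma(J)=\min_{0\le v\le1}[F(v)+Jv]=\begin{cases}D/4+J,&0\le J\le D/4,\\ \sqrt{DJ},&D/4\le J\le D,\\ D,&J\ge D.\end{cases}$$
This function runs from the fixed-length exponent $D/4$ to the sequential exponent $D$. We show below that $\Gamma(P-C)$ is the best exponent at capacity and that $\Gamma(2P)$ is the best exponent at any rate.

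### B. Connecting the Corner Points: Decreasing Rate Schedules

Let $\rho$ be the inverse of $j$ on $[P-C,2P]$, extended by $\rho(J)=C$ for $J<P-C$. It is concave and nonincreasing, with slopes in $[-1,0]$.

**Theorem 1.** For the Gaussian model (1) under constraint (2), $\mathcal R$ is the set of nonnegative triples with
$$E\le\Gamma(2P),\qquad G\le2P,\qquad R\le R^*(E,G)\triangleq\int_0^1\rho(a'(v))\,dv,$$
where $a$ is the least concave majorant on $[0,1]$ of
$$b(v)=\max\{E-F(v),\ \min(2Pv,G)\}.$$
The section $G=0$ is unchanged if only stop-feedback codes are allowed.

*Proof.* When $E\le\Gamma(2P)$ and $G\le2P$, the function $b$ is nondecreasing and $0\le b(v)\le2Pv$. Hence $a(0)=0$, $0\le a'\le2P$, and $a'=2P$ on $(0,G/(2P))$.

**A variational inequality.** We claim that every measurable $r:[0,1]\to[0,C]$ and every $\eta\ge0$ satisfy
$$\int_0^vj(r(u))\,du\ge b(v)-\eta\ \text{ for all }v\quad\Longrightarrow\quad\int_0^1r(v)\,dv\le R^*(E,G)+\eta. \tag{11}$$
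Let $A(v)$ be the integral over $[0,v]$ of the decreasing rearrangement of $j\circ r$. Then $A+\eta$ is a concave majorant of $b$, so $A-a\ge-\eta$. Using left derivatives of $\rho$, the weight $\kappa(v)=-\rho'(a'(v))$ is nonincreasing and lies in $[0,1]$. Concavity of $\rho$ gives
$$\int_0^1r=\int_0^1\rho(A')\le R^*(E,G)-\int_0^1\kappa\,(A'-a').$$
Write $\kappa=\int_0^1\mathbf 1\{\kappa>z\}\,dz$. Each level set is an interval starting at zero, over which $A'-a'$ integrates to at least $-\eta$. This proves (11).

Applying (11) to the function $\rho(a')$ of a neighboring pair $(E,G)$ shows that $R^*$ is continuous. The set in the theorem is therefore closed.

**Achievability.** By continuity, assume $E<\Gamma(2P)$ and $G<2P$. Then $a(1)=b(1)<2P$, so $R^*>0$. Choose $r_k=\rho(a'(v_k+))$. Monotonicity of $a'$ gives
$$J_k\ge a(v_k)\ge E-F(v_k),\qquad \frac1K\sum_kr_k\ge R^*-\frac CK.$$
The last index $k_0$ with $r_{k_0}>0$ satisfies $2Pv_{k_0}\ge G$. Apply Lemma 1 and let $K\to\infty$.

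**Converse.** Let $(1+\delta)(R,E,G)$ be achievable. Lemma 2 gives $G\le2P$. Using $j\le2P$ in (6) and letting $K\to\infty$ gives $E\le\Gamma(2P)$.

For fixed $K$, let $k_0$ be the smallest index allowed in (7), so that $2Pv_{k_0}\ge G-2P/K$. Set $r(v)=r_k$ on $(v_k,v_{k-1}]$ for $k\le k_0$, and $r(v)=0$ on $[0,v_{k_0}]$. Replacing rates by zero only increases $j$. By (6), the hypothesis of (11) holds with $\eta=(2P+D)/K$. By (7),
$$R\le\int_0^1r\le R^*(E,G)+\frac{2P+D}K.$$
Let $K\to\infty$ and then $\delta\to0$. ∎

**Corollary 1.** In the setting of Theorem 1, for $0\le E\le\Gamma(2P)$,
$$R^*(E,0)=\begin{cases}\rho(E-D/4),&E\le D/2,\\[1mm] \displaystyle\int_0^1\rho\Big(\min\Big\{\frac{E^2}D,\frac D{4v^2}\Big\}\Big)dv,&E\ge D/2.\end{cases} \tag{12}$$
The largest exponent at $R=C$ is $\Gamma(P-C)$, which strictly exceeds $\mathrm{SNR}_2/8$. The rate-exponent region is a rectangle if and only if
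$$\mathrm{SNR}_2\le2\,\mathrm{SNR}_1-\log(1+\mathrm{SNR}_1), \tag{13}$$
and it is then $[0,C]\times[0,\mathrm{SNR}_2/2]$.

*Proof.* The ratio $(E-F(v))/v$ is maximized at $v^*=\min\{1,D/(2E)\}$. If $E\le D/2$, then $a(v)=v\max\{E-D/4,0\}$. Otherwise, $a$ follows the tangent of slope $E^2/D$ from the origin to $v^*$, and equals $E-F$ afterwards. This gives (12).

Next, $R^*(E,0)=C$ exactly when $a'\le P-C$ almost everywhere, that is, when $E\le\Gamma(P-C)$. Since $\Gamma$ is strictly increasing on $[0,D]$, we have $\Gamma(P-C)>D/4$. For the same reason, $\Gamma(P-C)=\Gamma(2P)$ exactly when $P-C\ge D$, which is (13). ∎

Since $v$ is the time remaining, the optimal rate is nonincreasing during a round. An early alarm has time to be heard through fast data, whereas a late alarm needs a lightly loaded link. At $E=0$, Theorem 1 reduces to the line $G=2P(1-R/C)$, which has Burnashev's form [14].

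### C. Finite Alphabets and Multiple States

Now let the state set $\mathcal S$, with $|\mathcal S|\ge2$, and all alphabets be finite, with no power constraint. The channel is memoryless, with strictly positive and pairwise distinct kernels $p_s(\tilde y,y|x)$. Let $w_s(\tilde y|x)$ be the receiver's marginal, and assume that the smallest capacity $C_0$ of these marginals is positive. Put $\beta=-\log\min p_s(\tilde y,y|x)$.

We treat both the monostatic detector and the *bistatic* detector, for which $\hat S$ is a function of $\tilde Y^\tau$ alone. Let $E(R)$ be the supremum of $E$ such that $(R,E,0)$ is achievable.

A *profile* for state $s$ is a list of distributions $\nu_1,\dots,\nu_K$ on $\mathcal U\times\mathcal X$, with $\mathcal U$ finite. Its *rate* is the average over $k$ of $I(X;\tilde Y|U)$ under $\nu_kw_s$. Put $q_{k,u}=\sum_x\nu_k(x|u)w_s(\cdot|x)$. For kernels $\xi(x|u)$ and $T(y|u,x,\tilde y)$, define vectors indexed by $s'\in\mathcal S$:
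$$\Delta_k(s')=\frac1K\sum_{i\le k}\sum_x\nu_i(x)\,\mathrm{KL}\big(p_s(\cdot|x)\,\|\,p_{s'}(\cdot|x)\big),$$
$$c_k(\xi,T)(s')=\sum_{u,x}\nu_k(u)\xi(x|u)\,\mathrm{KL}\big(q_{k,u}T\,\|\,p_{s'}(\cdot|x)\big).$$
Here $q_{k,u}T$ is the joint law $q_{k,u}(\tilde y)T(y|u,x,\tilde y)$. Each divergence above lies in $[0,\beta]$.

For $L\in\mathbb R^{\mathcal S}$, let $V_K(L)$ be the second smallest entry of $L$, counted with multiplicity, in the monostatic case. Let $V_K(L)=\min_{s'\ne s}L(s')$ in the bistatic case. Define
$$V_{k-1}(L)=\max_\xi\min_TV_k\big(L+c_k(\xi,T)/K\big). \tag{14}$$
The *value* of the profile is $\min_{0\le k\le K}V_k(\Delta_k)$. Finally, let
$$E_K(R)=\min_s\ \sup\{\text{value of a profile for }s\text{ with rate at least }R\}.$$

**Theorem 2.** Under these assumptions, for either detector, every $0<R<C_0$, and every $K\ge1$,
$$E_K(R)-\frac\beta K\le E(R)\le E_K(R)+\beta\sqrt{\frac{|\mathcal S|}K}.$$
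In particular, $E(R)=\lim_{K\to\infty}E_K(R)$.

*Proof.* By induction, each $V_k$ is nondecreasing and satisfies $V_k(L+z\mathbf 1)=V_k(L)+z$. It is therefore 1-Lipschitz in the maximum norm.

The nonincreasing function $E_K$ is continuous on $(0,C_0)$. To see this, add to each block a new letter $u$ of weight $\alpha$ that carries a capacity-achieving input. A rate of at least $R$ becomes at least $(1-\alpha)R+\alpha C_0$, while the value drops by at most $\alpha\beta$.

**Achievability.** Fix $\eta>0$. For each state, choose a profile with rate above $R$ and value at least $E_K(R)-\eta$. We again repeat rounds until one is accepted.

A round starts with a preamble made of runs of length $\lceil\sqrt n\rceil$. The transmitter sends one run of each letter and forms a maximum-likelihood estimate $\hat s$. It chooses $x,x'$ with $w_{\hat s}(\cdot|x)\ne w_{\hat s}(\cdot|x')$. It then sends a reference run of $x'$ and one run for each state, using $x$ for $\hat s$ and $x'$ for the others. The *mode* is the state whose run has the empirical distribution of $\tilde Y$ farthest from that of the reference run. Both terminals know the mode, and it equals the true state w.h.p.

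In mode $s$, block $k$ is divided into segments of lengths $m\nu_k(u)+O(1)$. Random coding and expurgation give codes for $w_s$ on these segments, with total rate above $R$ and vanishing maximal error. We require the letter counts of every codeword prefix to be within $n^{0.6}$ of those prescribed by $\nu_k(\cdot|u)$. The receiver accepts if, on every interval $I$ inside every segment $(k,u)$, its output counts are within $n^{2/3}$ of $|I|q_{k,u}$.

The transmitter keeps a vector $L_k$, with $L_0=0$. If $\pi_k$ is the joint type of $(u,x,\tilde y,y)$ in block $k$, then
$$L_k(s')=L_{k-1}(s')+\frac1K\sum_{u,x}\pi_k(u,x)\,\mathrm{KL}\big(\pi_k(\cdot|u,x)\,\|\,p_{s'}(\cdot|x)\big).$$
It raises the alarm at the first $k$ with $\|L_k-\Delta_k\|_\infty>\eta$. In each later block, it takes a maximizer $\xi$ of (14) at its current vector, and fills segment $u$ with one run of each letter, in proportions $\xi(\cdot|u)$. A round is alarm-free, accepted, and correctly decoded w.h.p., uniformly in the message and state.

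Consider an accepted round. At the alarm index $k$, or at $k=K$ if there is no alarm,
$$L_k\ge L_{k-1}\ge\Delta_k-(\eta+\beta/K)\mathbf 1.$$
In any later block $k'$, the receiver's test forces the output counts of every run to match $q_{k',u}$ up to $n^{2/3}$. The increment of $L$ is thus $c_{k'}(\xi,T)/K+o(1)$, uniformly, where $T$ is the empirical kernel. By (14), $V_{k'}(L_{k'})\ge V_{k'-1}(L_{k'-1})-o(1)$. Consequently,
$$V_K(L_K)\ge E_K(R)-2\eta-\beta/K-o(1).$$

The monostatic detector outputs a minimizer of $L_K$, and the bistatic detector outputs the mode. In either case, an error under state $s'$ implies $L_K(s')\ge V_K(L_K)$. The inputs of each block are fixed at its start. Hence, given the message and the mode, each sequence of types has $\mathbb P_{s'}$-probability at most $e^{-nL_K(s')}$. There are polynomially many such sequences, which proves the lower bound.

**Converse: extracting a profile.** Let $(R,E,0)$ be achievable with $E>0$. Fix $s$ and $\delta,\eta>0$, and take $m=\lceil(1+\delta)\ell/K\rceil$. Let $\mathcal T=\{\tau\le n\}$, intersected with $\{\hat S=s\}$ in the bistatic case. This event is determined by $\tilde Y^n$, and $\mathbb P_s[\mathcal T,\hat W=W]$ is bounded away from zero.

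Let $Q_i=\mathbb P_s[\tilde Y_i=\cdot\mid\tilde Y^{i-1}]$. Its entries are at least $e^{-\beta}$. Let $\mathcal U$ be a finite $\eta$-net, in $\|\cdot\|_1$, of the set of distributions with this property, and let $U_i\in\mathcal U$ be nearest to $Q_i$. Constants in $O(\eta)$ below depend only on the channel.

Call an event *negligible* if its probability decays faster than every power of $n$. Outside a $\mathbb P_s$-negligible event, the following hold.

1. In each block, the counts satisfy $N(u,x,\tilde y)=N(u,x)w_s(\tilde y|x)+O(n^{2/3})$ and $N(u,\tilde y)=\sum_{i:U_i=u}Q_i(\tilde y)+O(n^{2/3})$.
2. If $\tau\le n$ and $\hat W=W$, then $\sum_{i\le n}\log\big[w_s(\tilde Y_i|X_i)/U_i(\tilde Y_i)\big]\ge\log M-n^{2/3}$.

The first statement is Azuma's inequality, applied in the full filtration and in the receiver's filtration. For the second, change measure to the law that draws $\tilde Y_i$ from $U_i$ and keeps the conditional law of $Y_i$ given $(X_i,\tilde Y_i)$. Under that law, $\tilde Y^n$ is independent of $W$, so correct decoding by time $n$ has probability at most $1/M$.

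By the pigeonhole principle, there are block types $\nu_1,\dots,\nu_K$ of $(U,X)$ that occur, together with $\mathcal T$, correct decoding, and both statements, on an event $\mathcal B$ of probability at least $n^{-O(1)}$. The first statement gives
$$\sum_u\nu_k(u)\|q_{k,u}-u\|_1\le\eta+o(1). \tag{15}$$
On $\mathcal B$, block $k$ contributes $m\big[I(X;\tilde Y|U)+\sum_u\nu_k(u)\mathrm{KL}(q_{k,u}\|u)\big]+o(n)$ to the sum in the second statement. Hence this profile has rate at least $R/(1+\delta)-O(\eta)-o(1)$.

**Converse: changing measure.** Let $k_*$ attain the minimum that defines the value of the profile, and put $t=k_*m$. Let $\mathbb A$ agree with $\mathbb P_s$ up to time $t$. Afterwards, given the entire past, draw $\tilde Y_i$ from $Q_i$ and then $Y_i$ from
$$T_\lambda(y|X_i,\tilde Y_i)\propto\prod_{s'}p_{s'}(\tilde Y_i,y|X_i)^{\lambda(s')}.$$
The distribution $\lambda=\lambda_k$ on $\mathcal S$ is chosen at the start of block $k$, by a rule given below. By Gibbs' inequality, $T_\lambda$ minimizes $\langle\lambda,c_k(\xi,T)\rangle$ over $T$, for every $\xi$.

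Let $\mathcal H_1$ be the event that $(U,X)$ has the chosen types in the first $k_*$ blocks. Let $\mathcal H_2$ be the event that $\mathcal T$ occurs and $U$ has the chosen marginal types in all blocks. Both contain $\mathcal B$, and $\mathcal H_2$ depends only on $\tilde Y^n$. They are conditionally independent given $\tilde Y^t$ under $\mathbb A$, so
$$\mathbb A[\mathcal H_1\cap\mathcal H_2]=\mathbb E_s\big[\mathbb P_s[\mathcal H_1|\tilde Y^t]\,\mathbb P_s[\mathcal H_2|\tilde Y^t]\big]\ge\mathbb P_s[\mathcal B]^2.$$

Now let $L_k(s')$ denote $\frac1n\log(d\mathbb A/d\mathbb P_{s'})$ for the message and the first $k$ blocks. The per-symbol log-likelihood ratios are bounded. By Azuma's inequality and (15), on $\mathcal H_1\cap\mathcal H_2$ and outside an $\mathbb A$-negligible event,
$$L_{k_*}=\Delta_{k_*}+o(1),\qquad L_k=L_{k-1}+\frac{c_k(\xi_k,T_{\lambda_k})+O(\eta)}K+o(1)\quad(k>k_*). \tag{16}$$
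Here $\xi_k$ is the empirical kernel of $X$ given $U$ in block $k$. We used that $\mathrm{KL}(QT\|p_{s'}(\cdot|x))$ is Lipschitz in $Q$, uniformly in $T$, when the entries of $Q$ are at least $e^{-\beta}$.

**Converse: choosing $\lambda_k$.** We must choose $\lambda_k$ before $\xi_k$ is known. For $\alpha>0$, define
$$\Phi_k(L)=\min_{L'}\Big\{V_k(L')+\frac{\|L-L'\|_2^2}{2\alpha}\Big\}.$$
This function is 1-Lipschitz in the maximum norm, and $V_k-\alpha/2\le\Phi_k\le V_k$.

At the start of block $k$, put $L=L_{k-1}$, take a minimizer $L'$ for $\Phi_{k-1}(L)$, and set $\lambda_k=(L-L')/\alpha$. Lowering a coordinate of $L'$ cannot increase $V_{k-1}$, so minimality gives $\lambda_k\ge0$. Shifting $L'$ along $\mathbf 1$ gives $\sum_{s'}\lambda_k(s')=1$. Thus $\lambda_k$ is a distribution.

Whatever $\xi_k$ turns out to be, (14) provides $c'=c_k(\xi_k,T')$ with $V_k(L'+c'/K)\le V_{k-1}(L')$. For $c=c_k(\xi_k,T_{\lambda_k})$, we have $\langle\lambda_k,c-c'\rangle\le0$. Therefore
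$$\Phi_k\Big(L+\frac cK\Big)\le V_k\Big(L'+\frac{c'}K\Big)+\frac1{2\alpha}\Big\|L-L'+\frac{c-c'}K\Big\|_2^2\le\Phi_{k-1}(L)+\frac{|\mathcal S|\beta^2}{2\alpha K^2}.$$
Sum over $k>k_*$, use (16), and take $\alpha=\beta\sqrt{|\mathcal S|/K}$. On a subset of $\mathcal T$ with $\mathbb A$-probability at least $n^{-O(1)}$, we obtain
$$V_K(L_K)\le V_{k_*}(\Delta_{k_*})+\beta\sqrt{|\mathcal S|/K}+O(\eta)+o(1). \tag{17}$$

On $\mathcal T$, some state $s'\ne\hat S$ has $L_K(s')\le V_K(L_K)$. Changing measure to that state and summing over $s'$ shows that $\frac1n\log(1/\epsilon_\ell)$ is at most the right side of (17). Since $s$ was arbitrary,
$$\frac E{1+\delta}\le E_K\Big(\frac R{1+\delta}-O(\eta)\Big)+\beta\sqrt{|\mathcal S|/K}+O(\eta).$$
Let $\eta,\delta\to0$ and use the continuity of $E_K$. ∎

**Corollary 2.** In the setting of Theorem 2, let $\mathcal S=\{0,1\}$ and let the detector be bistatic. Then
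$$E(R)=\min_s\max_\nu\min\Big\{\sum_x\nu(x)\,\mathrm{KL}\big(p_s(\cdot|x)\|p_{1-s}(\cdot|x)\big),\ \sum_u\nu(u)\max_x\mathrm{KL}\big(q_u\|w_{1-s}(\cdot|x)\big)\Big\}.$$
The maximum is over $\nu(u,x)$ with $|\mathcal U|\le3$ and $I(X;\tilde Y|U)\ge R$ under $\nu w_s$, and $q_u=\sum_x\nu(x|u)w_s(\cdot|x)$.

*Proof.* Here $V_K(L)=L(1-s)$, and the minimizing $T$ in (14) is the conditional law of $Y$ under $p_{1-s}$. Hence
$$V_k(\Delta_k)=\Delta_k(1-s)+\frac1K\sum_{i>k}\sum_u\nu_i(u)\max_x\mathrm{KL}\big(q_{i,u}\|w_{1-s}(\cdot|x)\big).$$
Keeping only $k=0$ and $k=K$, and absorbing the block index into $U$, bounds $E_K(R)$ by the stated formula. For a constant profile, the expression is affine in $k$, so the bound is attained. The Fenchel–Eggleston–Carathéodory theorem, applied to the rate and the two divergence terms, gives $|\mathcal U|\le3$. ∎

## V. Numerical Results

Condition (13) holds whenever the two SNRs are equal, as in all the examples of [5]. At 10 dB, the exponent at capacity is 0.63 nats for the non-adaptive Gaussian ensemble of [5], 1.25 for fixed-length codes [2], and 5 for optimal echo-adaptive VLF codes.

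A trade-off appears when the echo is sufficiently stronger than the link, as with a nearby target and a distant receiver. The table evaluates (12) for $\mathrm{SNR}_1=1$ and $\mathrm{SNR}_2=4$, where the fixed-length exponent is 0.5. It also lists the rate obtained from Lemma 1 with a constant schedule.

| Detection exponent $E$ | Optimal rate | Constant schedule |
|---|---|---|
| 1.143 | 0.347 | 0.347 |
| 1.498 | 0.313 | 0.300 |
| 1.739 | 0.251 | 0.200 |
| 1.888 | 0.196 | 0.100 |
| 2.000 | 0.145 | 0 |

At the full sequential exponent $E=2$, the constant schedule carries no data, while the optimal schedule retains about 42% of capacity.

## VI. Conclusion and Future Work

When only the receiver can stop, sensing is limited by how reliably the transmitter can ask for more time while sending data. We determined the resulting region for the binary-state Gaussian model under constraint (2). We also determined the optimal detection exponent, at positive rates below capacity, for positive finite channels with output feedback.

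Three questions are not settled here. Our scheme for a positive decoding exponent uses output feedback, and we have not characterized that part of the region under stop feedback. Theorem 1 does not cover constraints that let the transmitter store or borrow energy of order $\ell$. Finally, the formula of Theorem 2 is a limit in general, and it would be useful to know which further cases reduce to a single letter.
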